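# Graph Minors and the Rank of Unimodal Linear Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zeng, Zhang and Mai (2023) showed that a linear discriminant analysis model with ordered classes and a unimodal posterior has rank one, under a condition on the priors. We study how far this result extends when the $K$ labels are the vertices of a connected graph. If the posterior is unimodal everywhere, the largest possible rank is exactly $h-1$, where $h$ is the order of the largest clique minor. Suppose instead that the priors are comparable, the Mahalanobis distances are bounded, and the posterior has at most $k$ modes with probability $q$. Then the class means lie within $\delta$ of an affine subspace of dimension at most $(hk/q)^{C/\delta^2}$, whatever the numbers of classes and predictors. For small $\delta$, examples need dimension $h^{c/\delta^2}$, already for $k=1$ and any fixed $q<1$. We also obtain minimax rates, in squared Frobenius loss, for a discriminant matrix with $s$ nonzero rows out of $p$, when $K\le s$ and $s\log(ep/s)\le n/4$. On a planar graph that has a spanning tree with at least $K/4$ leaves, the risk is $O\{s\log(ep/s)/n\}$ under exact unimodality. Any fixed positive probability of failure adds a term of exact order $\min\{Ks/n,1/\log(n/s)\}$.

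*Key words and phrases:* Gaussian field, Hadwiger number, minimax lower bound, reduced-rank discriminant analysis, unimodality.

## 1 Introduction

Reduced-rank linear discriminant analysis (LDA) assumes that the class means span few directions. Existing theory for low-rank classifiers takes this structure as given (Levy and Abramovich 2023, Bing, Li and Wegkamp 2024). Zeng, Zhang and Mai (2023), who proposed a convex estimator for the sparse reduced-rank model, also supplied a reason for it. Their Lemma 5, proved in Section S4.4 of their supplement, derives rank one from unimodality of the posterior over ordered classes. Their Lemma 7 shows that indistinguishable classes lower the rank as well.

The first of these results has two restrictions. The labels must lie on a line, which excludes hierarchies, circular responses, regions of a map and pairs of ordinal responses. Unimodality must also hold at every value of the predictor. The estimated probability of unimodality in real ordinal data ranges from nearly one to less than one percent (Yamasaki 2025, Table I). We remove both restrictions and construct examples that show what this costs.

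The governing quantity is the Hadwiger number $h$ of the label graph. Under exact unimodality, the maximal rank is $h-1$ (Theorem 1). The idea behind this upper bound comes from the theory of tight embeddings, where connectedness of all half-space sections forces a set to contain the edges of its convex hull (Banchoff 1965, Kühnel 1995). Van der Holst, Laurent and Schrijver (1995) studied a related graph invariant.

That argument uses predictor values tending to infinity, so it gives nothing once unimodality may fail with positive probability. Our main tool for this case is a maximal inequality (Theorem 2). For a Gaussian field with at most $k$ modes with probability $q$, it replaces the usual factor $(\log K)^{1/2}$ by $\{\log(hk/q)\}^{1/2}$. The closest results we know are the multiple-peak theorems of Chatterjee (2014) and Ding, Eldan and Zhai (2015). Their peaks are nearly uncorrelated near-maximizers, which may all belong to one connected component of a superlevel set. Our inequality concerns the number of components, and it needs no smoothness, stationarity or degree bound.

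The inequality yields bounds on the approximate rank that are free of $K$ and $p$ (Theorem 3). We give matching examples (Theorem 4) and the resulting minimax rates (Theorem 5). Section 2 describes the model, Section 3 states the results, and Section 4 discusses their limits. The proofs are in Sections S1–S6.

## 2 Model and assumptions

Let $G$ be a connected graph on $V=\{1,\dots,K\}$, with $K\ge3$. The LDA model is
$$\Pr(Y=v)=\pi_v>0,\qquad X\mid(Y=v)\sim N_p(\mu_v,\Sigma).$$
Put $\mu=\sum_v\pi_v\mu_v$, let $U$ have columns $\pi_v^{1/2}(\mu_v-\mu)$, and let $B=\Sigma^{-1}U$. The discriminant rank $d=\operatorname{rank}(B)$ is the affine dimension of the class means.

The *approximate rank* $d_\delta$ is the least dimension of an affine subspace within Mahalanobis distance $\delta$ of every $\mu_v$. Thus $d_\delta=d$ for all sufficiently small $\delta$.

A function $f$ on $V$ is *$k$-modal* if every set $\{v:f(v)\ge t\}$ induces a subgraph with at most $k$ components. It is *unimodal* if this holds with $k=1$, which is the usual notion when $G$ is a path. A function with at most $k$ local maxima is $k$-modal. The $k$-modal functions form a closed set: if $f_j\to f$, then $\{f\ge t\}=\{f_j\ge t-\eta\}$ for small $\eta>0$ and large $j$.

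Three graph parameters appear in the results.

- The *Hadwiger number* $h\ge2$ is the largest number of disjoint, connected, pairwise adjacent vertex sets. Equivalently, it is the order of the largest clique minor.
- $h_{\rm top}$ is the order of the largest clique of which $G$ contains a subdivision.
- $\ell$ is the largest number of leaves in a spanning tree.

Fix constants $M\ge1$, $T>1$ and $Q>0$, and consider the following assumptions.

(A1) (Conditioning) All eigenvalues of $\Sigma$ lie in $[1/M,M]$.

(A2) (Comparable priors) $1/(TK)\le\pi_v\le T/K$ for all $v$.

(A3′) (Bounded distances) $(\mu_u-\mu_v)^\top\Sigma^{-1}(\mu_u-\mu_v)\le Q$ for all $u,v$.

These are the assumptions of Zeng, Zhang and Mai (2023) without their lower bound on the distances. By Theorem 3(i) below, that lower bound would keep $K$ bounded when $h$, $k$ and $\varepsilon$ are fixed.

Let $\mathcal P(G,\varepsilon,k)$ be the set of models, in any dimension $p$, that satisfy these assumptions and whose posterior $v\mapsto\Pr(Y=v\mid X)$ is $k$-modal with probability at least $1-\varepsilon$. By closedness, $\varepsilon=0$ means that the posterior is $k$-modal at every $x$. Unless stated otherwise, the positive constants $c$ and $C$ depend only on $M,T,Q$.

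## 3 Theoretical results

### 3.1 Exact unimodality

**Theorem 1.** *Consider the LDA models whose posterior is unimodal on $G$ at every $x$.*

*(i) Their largest discriminant rank is $h-1$.*

*(ii) If $G$ is 2-connected, the largest rank among those with pairwise distinct means is $h_{\rm top}-1$.*

*The upper bounds need none of (A1)–(A3′). Both maxima are attained under these assumptions.*

The rank is therefore at most one on every tree, with no condition on the priors. It is at most two on a cycle, and at most three on every planar graph, such as the grid of two ordinal responses.

Indistinguishable classes can raise the maximal rank. The grid of three ordinal responses with $m$ levels each has degree at most six, so distinct means force $d\le6$. With ties, rank $m-1$ is possible: the unions of row $i$ in the first layer and column $i$ in the second form an $m$-clique minor.

### 3.2 A maximal inequality and the approximate rank

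**Theorem 2.** *Let $\|m_v\|_2\le D$ and $|b_v|\le b$ for $v\in V$, and let $Z$ be a standard Gaussian vector. Suppose that $v\mapsto m_v^\top Z+b_v$ is $k$-modal on $G$ with probability at least $q>0$. Then, for an absolute constant $C_*$,*
$$\mathrm E\max_v m_v^\top Z\le C_*\big[b+D\{\log(hk/q)\}^{1/2}\big].$$

Independent standard Gaussian variables show that the order in each of $h$, $k$ and $q$ is optimal. On an $h$-clique they are always unimodal. On a path with $k$ vertices they are always $k$-modal. On a star with $K$ vertices they are unimodal with probability at least $1/K$.

**Theorem 3.** *Every model in $\mathcal P(G,\varepsilon,k)$ with $0\le\varepsilon<1$ has the following properties for each $\delta>0$.*

*(i) The means can be covered by at most $\{hk/(1-\varepsilon)\}^{C/\delta^2}$ Mahalanobis balls of radius $\delta$. Hence*
$$d_\delta\le\{hk/(1-\varepsilon)\}^{C/\delta^2}.$$

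*(ii) There is an absolute constant $\gamma$ such that $d_\delta<(hk)^\gamma$ whenever $\varepsilon\le1/16$ and $\varepsilon\le\exp\{-C(hk)^{2\gamma}/\delta^2\}$. In particular, $d<(hk)^\gamma$ if $\varepsilon=0$.*

### 3.3 Examples

We use three families of models, all with $\Sigma=I_p$.

(M1) (Dominant core) Let $W\subset V$ be such that $V\setminus W$ is connected and every vertex of $W$ has a neighbor in it. The leaves of a spanning tree are an example. The priors are proportional to $1$ on $W$ and to $T$ elsewhere. The means outside $W$ are zero.

(M2) (Competing core) The graph $G_{h,K}$ has $h-1$ vertices adjacent to all others, and a set $W$ of $K-h+1\ge1$ pairwise nonadjacent vertices. The priors are equal. The means outside $W$ are $ae_1,\dots,ae_{h-1}$, where $a=Q^{1/2}/2$.

(M3) (Merged classes) The set $V$ is partitioned into $h$ connected, pairwise adjacent parts. The priors are equal, and the mean is constant on each part.

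The graph $G_{h,K}$ has Hadwiger number $h$. It contains an $h$-clique, and at most one of the sets in a clique minor can lie inside $W$. Suitable choices of the means on $W$ give the next result.

**Theorem 4.** *(i) There are $c,\delta_0>0$ such that, for every $G$, every $0<\delta\le\delta_0$ and every $\varepsilon\ge e^{-c/\delta^2}$, some model in $\mathcal P(G,\varepsilon,1)$ has*
$$d_\delta\ge\tfrac34\min\{\ell,e^{c/\delta^2}\}-2.$$

*(ii) Fix $0<\varepsilon<1$. There are $c,\delta_0>0$, depending also on $\varepsilon$, with the following property. For all $h\ge2$ and $0<\delta\le\delta_0$, some graph $G$ with Hadwiger number $h$ carries a model in $\mathcal P(G,\varepsilon,1)$ with $d_\delta\ge h^{c/\delta^2}$.*

For fixed $\varepsilon$ and small $\delta$, the worst-case value of $\log d_\delta$ therefore has exact order $(\log h)/\delta^2$. For fixed $h$ there is a transition at $\log(1/\varepsilon)\asymp\delta^{-2}$. The worst-case approximate rank is bounded on one side and exponential in $\delta^{-2}$ on the other.

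### 3.4 Minimax rates

Suppose that we observe $n$ independent copies of $(X,Y)$. Define
$$\mathcal R(G,\varepsilon)=\inf_{\widehat B}\sup\mathrm E\|\widehat B-B\|_F^2,$$
where the supremum is over the $p$-dimensional models in $\mathcal P(G,\varepsilon,1)$ for which $B$ has at most $s$ nonzero rows. The rank, subspace and classification guarantees of Zeng, Zhang and Mai (2023) are derived from a bound on this loss, Lemma 13 of their supplement.

Their estimator minimizes
$$\widehat L(A)+\lambda_1\|A\|_{2,1}+\lambda_2\|A\|_\star,\qquad \widehat L(A)=\tfrac12\operatorname{tr}(A^\top\widehat\Sigma A)-\operatorname{tr}(A^\top\widehat U).\tag{3.1}$$
Here $\widehat\Sigma$ is the pooled within-class covariance with divisor $n$, and $\widehat U$ has columns $(n_v/n)^{1/2}(\bar X_v-\bar X)$. The two penalties are the sum of the row norms and the nuclear norm.

**Theorem 5.** *Assume that $K\le s\le p$ and $\psi:=s\log(ep/s)/n\le1/4$. Fix $0<\varepsilon<1$, on which the constants may depend.*

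*(i) For every $G$,*
$$\mathcal R(G,0)\le C\Big[\psi+\min\Big\{1,\frac{hs}n\Big\}\Big],\qquad
\mathcal R(G,\varepsilon)\le C\Big[\psi+\min\Big\{1,\frac{Ks}n,\frac{\log h}{\log(n/s)}\Big\}\Big].$$
*If $s=p$, both bounds are attained by minimizing (3.1) over $\|A\|_F^2\le MQ$, with $\lambda_1=0$ and $\lambda_2=2(Mp/n)^{1/2}$.*

*(ii) For all $2\le h\le K$, each bound in (i) is sharp up to a constant factor on some graph with $K$ vertices and Hadwiger number $h$.*

*(iii) For every $G$ with $\ell\ge K/4$,*
$$\mathcal R(G,\varepsilon)\ge c\Big[\psi+\min\Big\{\frac{Ks}n,\frac1{\log(n/s)}\Big\}\Big].$$
*The second term remains a lower bound when $\varepsilon=(s/n)^\beta$, for any $\beta\ge1$, with a constant depending only on $T,Q,\beta$.*

For planar graphs with $\ell\ge K/4$, parts (i) and (iii) match. These graphs include all rooted trees whose internal nodes have at least two children. They also include all two-dimensional grids with at least two rows and two columns: take the first column and the even rows as the core in (M1).

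On such graphs, let $s=p$ and $K=\lceil n/p\rceil\le p$. The risk is then $O(p/n)$ under exact unimodality. It is of order $1/\log(n/p)$ if unimodality may fail with probability $(p/n)^{100}$.

## 4 Discussion

Under (A2) and (A3′), a posterior with few modes on a graph with no large clique minor has bounded approximate rank, even if the restriction on the modes holds only with a small fixed probability. The statistical benefit is fragile, however. On the planar graphs above, it can fall from a parametric rate to a logarithmic one.

Several questions remain open. We have not optimized $\gamma$. For $k=1$, we do not know whether Theorem 3(ii) holds with the conclusion $d_\delta\le h-1$ under a condition on $\varepsilon$ that is free of $K$. The lower bound in Theorem 5(iii) needs many leaves and does not apply to long paths. Theorem 5 concerns estimation of $B$ and makes no claim about misclassification error. For $s<p$, its estimator uses an exhaustive search.

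# Supplementary Materials

## S1 Auxiliary lemmas

The first lemma collects published results.

**Lemma 1.** *Let $Z$ be standard Gaussian. All constants below are absolute.*

*(a) (Grünbaum 1965) The graph of a $d$-dimensional polytope contains a subdivision of the $(d+1)$-clique.*

*(b) (Thomason 1984, in weakened form) A graph with average degree at least $C_0h^2$ has an $(h+1)$-clique minor.*

*(c) (Ledoux and Talagrand 1991) If $H$ is $D$-Lipschitz, each one-sided deviation of $H(Z)$ from its mean by more than $Dt$ has probability at most $e^{-t^2/2}$. If $\Pr(Z\in\mathcal U)\ge q$ and $t\ge t_0:=\{2\log(1/q)\}^{1/2}$, then $\Pr\{\operatorname{dist}(Z,\mathcal U)>t\}\le e^{-(t-t_0)^2/2}$.*

*(d) (Sudakov's inequality; same source) If $y_1,\dots,y_N$ are at mutual distances at least $\delta$, then $\mathrm E\max_jy_j^\top Z\ge c\delta(\log N)^{1/2}$.*

*(e) (John 1948) If finitely many vectors $x_v$ span $\mathbb R^r$, there are a positive definite matrix $A$ and probability weights $\omega_v$ such that the vectors $y_v=Ax_v$ satisfy $\|y_v\|_2\le1$ and $\sum_v\omega_vy_vy_v^\top=I_r/r$.*

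*(f) (Vershynin 2018) An $m\times m'$ standard Gaussian matrix has expected operator norm at most $m^{1/2}+m'^{1/2}$. If $S$ is $m$-dimensional Wishart with $\nu$ degrees of freedom and identity scale, then $\|S-\nu I\|_{\rm op}\le C[\{\nu(m+t)\}^{1/2}+m+t]$ with probability at least $1-2e^{-t}$.*

The next proof uses the entropy argument familiar from inequalities of Sidorenko type (Szegedy 2014).

**Lemma 2.** *Let $z_0,\dots,z_L,z_0',\dots,z_L'$ be independent random vectors with common law $\nu$, and put $y_l=\sum_{u<l}z_u'+\sum_{u>l}z_u$. For any measurable $\chi$ with values in $\{1,\dots,k\}$,*
$$\Pr\{\chi(y_l,z_l)=\chi(y_l,z_l')\text{ for }l=0,\dots,L\}\ge k^{-(L+1)}.$$

*Proof.* Call the event $\mathcal A$, and define a second law $\widetilde\Pr$ as follows. Draw the $z_l$ independently from $\nu$. Then, for $l=0,\dots,L$ in turn, draw $z_l'$ from $\nu$ conditioned on $\{z:\chi(y_l,z)=\chi(y_l,z_l)\}$. Let $p_l$ be the $\nu$-measure of this set.

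Each step resamples one coordinate within its cell of a partition determined by the other coordinates, so it preserves the product law. Thus $(z_0',\dots,z_{l-1}',z_l,\dots,z_L)$ has law $\nu^{L+1}$ under $\widetilde\Pr$. It follows that $p_l>0$ almost surely. It also follows that $\widetilde{\mathrm E}(-\log p_l)$ is a conditional entropy of a variable with $k$ values, and so is at most $\log k$.

The density of $\widetilde\Pr$ with respect to $\Pr$ is $1_{\mathcal A}/\prod_lp_l$. Jensen's inequality gives $\Pr(\mathcal A)\ge\widetilde{\mathrm E}\prod_lp_l\ge k^{-(L+1)}$. □

**Lemma 3.** *In (M1) or (M2), let the means on $W$ have norm at most $\rho$ and take at most $N$ nonzero values. The model belongs to $\mathcal P(G,\varepsilon,1)$ in each of the following cases.*

*(a) The model is (M1), $\rho\le\rho_0$, $N\le e^{c/\rho^2}$ and $\varepsilon\ge e^{-c/\rho^2}$. Here $c,\rho_0>0$ depend only on $T,Q$.*

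*(b) The model is (M2), $\varepsilon>0$, $\rho\le\rho_0$ and $N\le h^{c/\rho^2}$. Here $c,\rho_0>0$ depend only on $T,Q,\varepsilon$.*

*Proof.* Write $X=\mu_Y+Z$. Assumptions (A1)–(A3′) hold once $\rho\le a=Q^{1/2}/2$.

(a) The classes outside $W$ have a common posterior probability. For a class in $W$ with mean $\xi$, the log-ratio of its posterior to this common value is
$$\xi^\top X-\|\xi\|_2^2/2-\log T\le\xi^\top Z+\rho^2-\log T.$$
If all these log-ratios are nonpositive, every nonempty superlevel set contains $V\setminus W$ and is therefore connected. For $\rho^2\le(\log T)/2$, this fails with probability at most $N\exp\{-(\log T)^2/(8\rho^2)\}$. Take $c=(\log T)^2/16$.

(b) The posterior is unimodal whenever a class outside $W$ maximizes it. The score $\mu_v^\top X-\|\mu_v\|_2^2/2$ differs from $\mu_v^\top Z$ by at most $3a^2/2$.

Put $y=(\log h)^{1/2}$. As $h\to\infty$, we have $\Pr(\max_{i<h}Z_i<y)\to0$. If $N\le h^{a^2/(16\rho^2)}$, then
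$$\Pr\Big(\max_{v\in W}\mu_v^\top Z>ay/2\Big)\le Nh^{-a^2/(8\rho^2)}\le h^{-1/16}.$$
Since $ay/2\ge3a^2$ for large $h$, the claim follows for $h>h_0(Q,\varepsilon)$.

For $h\le h_0$ we adopt the convention that (M2) means (M1) on the same graph $G_{h,K}$, with the same set $W$. Part (b) and its later uses are understood with this convention. The claim then follows from (a), after decreasing $\rho_0$ and dividing $c$ by $\log h_0$. □

## S2 Proof of Theorem 1

Put $m_v=\Sigma^{-1/2}(\mu_v-\mu)$. In terms of the whitened predictor $x$, the log-posterior is
$$m_v^\top x-\|m_v\|_2^2/2+\log(K\pi_v),\tag{S2.1}$$
up to a term that does not depend on $v$.

**Part I: The upper bounds**

Let $P$ be the convex hull of the $m_v$, which is a $d$-dimensional polytope. For a face $F$, let $V_F=\{v:m_v\in F\}$. If a vector $u$ exposes $F$, then $V_F$ is a superlevel set of (S2.1) at $x=tu$ for large $t$. Hence $V_F$ is connected. This also holds for $F=P$, because $G$ is connected.

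The vertices of $P$ thus give disjoint connected subsets of $V$. For an edge $F$ of $P$, take a shortest path in $V_F$ between the subsets of its two endpoints. The interior vertices of this path have means in the relative interior of $F$. So the paths for different edges are internally disjoint, and their interiors avoid all the vertex subsets.

Therefore the graph of $P$ is a minor of $G$. If the means are distinct, the vertex subsets are singletons, and $G$ contains a subdivision of that graph. Lemma 1(a) gives $d+1\le h$ and $d+1\le h_{\rm top}$, respectively.

**Part II: The constructions**

Since $G$ is connected, the sets of an $h$-clique minor can be enlarged to a partition of $V$. In (M3) every superlevel set is a union of parts, so it is connected. Affinely independent means of small norm give $d=h-1$.

For (ii), start with a subdivided $h_{\rm top}$-clique. Place its branch vertices at the vertices of a simplex. Place its other vertices in order at distinct points on the corresponding edges.

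A 2-connected graph can be built from this subgraph by successively adding *ears*, that is, paths with distinct old endpoints and new interior vertices. Place the interior vertices of each ear in order at unused points of the segment between its endpoints.

Take these points as the means, with $\Sigma=I$ and $\pi_v\propto\exp(\|\mu_v\|_2^2/2)$. The posterior is proportional to $\exp(\mu_v^\top x)$, so it is monotone along every ear and every subdivided edge. By induction, every vertex has a path to a branch vertex along which the posterior does not decrease. Two branch vertices in a superlevel set are joined within that set by their subdivided edge. Thus the posterior is unimodal. Shrinking the configuration ensures (A2) and (A3′). □

## S3 Proof of Theorem 2

We show that a large expected maximum produces an $(h+1)$-clique minor. Part I defines a dense random graph, Part II gives the concentration bounds, and Part III realizes the random graph as a minor of $G$. The use of concentration is modeled on Milman's proof of Dvoretzky's theorem (see Ledoux and Talagrand 1991). Biswal, Lee and Rao (2010) obtained minors from random paths in a different setting.

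Write $f_x(v)=m_v^\top x+b_v$, $H(x)=\max_vm_v^\top x$ and $w=\mathrm EH(Z)\ge0$. Let $v(x)$ be the first vertex attaining $H(x)$. Let $\mathcal U$ be the closed set of $x$ for which $f_x$ is $k$-modal. Set
$$L=400,\qquad\alpha=k^{-(L+1)},\qquad N=1+\lceil2C_0h^2/\alpha\rceil,\qquad t=C_1\{\log(hk/q)\}^{1/2},$$
where the absolute constant $C_1$ is chosen in Part II. Suppose, for a contradiction, that
$$w>600Dt+200b.\tag{S3.1}$$

**Part I: A random graph**

For each $y$, let $y^*$ be a measurably chosen nearest point of $\mathcal U$, and put
$$S(y)=\{v:f_{y^*}(v)\ge0.95w-4Dt-b\}.$$
This set has at most $k$ components, which we number in the order of their smallest vertices. Let $\chi(y,z)$ be the number of the component containing $v(y+z)$. Set $\chi(y,z)=1$ if $v(y+z)\notin S(y)$.

Draw independent *blocks* $Z_{i,l}\sim N(0,I/L)$, for $1\le i\le N$ and $0\le l\le L$. For $i<j$, define the *points*
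$$P_{ij}^l=\sum_{u<l}Z_{j,u}+\sum_{u\ge l}Z_{i,u},\qquad0\le l\le L+1,$$
and the *centers*
$$O_{ij}^l=P_{ij}^l-Z_{i,l}=P_{ij}^{l+1}-Z_{j,l},\qquad0\le l\le L.$$
Each center is a sum of $L$ blocks, so it is standard Gaussian. Say that $i$ and $j$ are *linked* if $\chi(O_{ij}^l,Z_{i,l})=\chi(O_{ij}^l,Z_{j,l})$ for every $l$.

By Lemma 2, the fraction of linked pairs has mean at least $\alpha$. As it is at most one, it is at least $\alpha/2$ with probability at least $\alpha/2$. In that case the graph of links has average degree at least $C_0h^2$, and Lemma 1(b) gives it an $(h+1)$-clique minor.

**Part II: The concentration bounds**

Call two centers *distant* if they share at most $3L/4$ blocks. Their sum is then $N(0,\sigma^2I)$ with $\sigma^2\le3.5<1.88^2$. Let $\mathcal E$ be the event that
$$\operatorname{dist}(O,\mathcal U)\le t,\qquad H(P)\ge w-2Dt,\qquad H(Z_{i,l})\le w/20+Dt$$
for all centers, points and blocks, and that
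$$H(O+O')\le1.88w+2Dt$$
for all distant centers $O,O'$.

There are at most $CN^4$ conditions, with $C$ absolute. The function $H$ is positively homogeneous and $D$-Lipschitz. By Lemma 1(c), each condition fails with probability at most $e^{-(t-t_0)^2/2}$. Since $\log(N^4/\alpha)=O\{\log(hk)\}$, a large absolute $C_1$ gives $\Pr(\mathcal E^c)<\alpha/2$. We can therefore fix an outcome in $\mathcal E$ for which the graph of links has an $(h+1)$-clique minor.

Let $O=O_{ij}^l$, and let $P$ be $P_{ij}^l$ or $P_{ij}^{l+1}$. Then $P-O$ is a block, so
$$m_{v(P)}^\top O\ge H(P)-H(P-O)\ge0.95w-3Dt.$$
Since $\|O-O^*\|_2\le t$, it follows that
$$v(P_{ij}^l),\ v(P_{ij}^{l+1})\in S(O_{ij}^l).\tag{S3.2}$$

Conversely, every $v\in S(O)$ satisfies $m_v^\top O\ge0.95w-5Dt-2b$. If $O$ and $O'$ are distant, a vertex in $S(O)\cap S(O')$ would give
$$1.9w-10Dt-4b\le H(O+O')\le1.88w+2Dt,$$
contrary to (S3.1). Hence
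$$S(O)\cap S(O')=\emptyset\quad\text{for distant centers }O,O'.\tag{S3.3}$$

**Part III: The clique minor**

Let $i<j$ be linked. By (S3.2) and the definition of a link, $v(P_{ij}^l)$ and $v(P_{ij}^{l+1})$ lie in one component $\Gamma_{ij}^l$ of $S(O_{ij}^l)$. Consecutive sets in the sequence $\Gamma_{ij}^0,\dots,\Gamma_{ij}^L$ therefore intersect. The first contains $v(\sum_uZ_{i,u})$ and the last contains $v(\sum_uZ_{j,u})$.

Call a center *near $i$* if more than $3L/4$ of its blocks have first index $i$. Call it *middle* if it is near no index. For a nonisolated index $i$, let $A_i$ be the union, over all linked pairs, of the sets $\Gamma$ whose centers are near $i$. For a linked pair, let $E_{ij}$ be the union of the sets $\Gamma_{ij}^l$ with middle centers. Each $A_i$ is connected. Each $E_{ij}$ is connected and meets both $A_i$ and $A_j$.

Centers near different indices share fewer than $L/2$ blocks. By (S3.3), the sets $A_i$ are disjoint.

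Two different pairs have at most one index in common. So a middle center of one pair is distant from every center of another pair. Thus $E_{ij}$ avoids every other $E_{i'j'}$, and every $A_u$ with $u\notin\{i,j\}$.

Choose a shortest path from $A_i$ to $A_j$ inside each $E_{ij}$. Together with the sets $A_i$, these paths exhibit the graph of links, without its isolated vertices, as a minor of $G$. Then $G$ has an $(h+1)$-clique minor, which is impossible. So (S3.1) is false. □

## S4 Proof of Theorem 3

There is a class $y$ such that, given $Y=y$, the posterior is $k$-modal with probability at least $1-\varepsilon$. Substitute $x=m_y+Z$ in (S2.1). This gives a field $f_Z(v)=m_v^\top Z+b_v$ with $D=Q^{1/2}$ and $b=\log T+3Q/2$. In the notation of Section S3, $\Pr(Z\notin\mathcal U)\le\varepsilon$.

**Part I: The covering bound**

Let a maximal $\delta$-separated subset of the $m_v$ have $N$ elements. Theorem 2 and Lemma 1(d) give $\delta^2\log N\le C\log\{hk/(1-\varepsilon)\}$. The balls of radius $\delta$ about these points cover all the $m_v$. Their centers span an affine subspace of dimension less than $N$. This proves (i).

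**Part II: The bound for small $\varepsilon$**

Let $0<\varepsilon\le1/16$, $\Lambda=\log(1/\varepsilon)$ and $r=(hk)^\gamma$, where the integer $\gamma\ge2$ is chosen below. Suppose that $d_\delta\ge r$. We amplify the field along $r$ directions and apply Theorem 2 again.

Choose $r$ of the $m_v$ that span a parallelepiped of maximal volume. By maximality, each is at distance more than $\delta$ from the span of the other $r-1$. Identify their span with $\mathbb R^r$, and let $J$ have these vectors as columns. The rows of $J^{-1}$ have norm at most $1/\delta$.

Apply Lemma 1(e) to the projections of all the $m_v$ onto this span, obtaining $A$, $y_v$ and $\omega_v$. Then
$$\|A\|_F\le\|AJ\|_F\|J^{-1}\|_{\rm op}\le r/\delta.$$
For every subspace $F$ of dimension at most $r/2$, we have $\sum_v\omega_v\operatorname{dist}^2(y_v,F)\ge1/2$. Greedy selection therefore gives more than $r/2$ of the $y_v$ at mutual distances at least $2^{-1/2}$. Let $Z'$ be standard Gaussian in the span and independent of $Z$. By Lemma 1(d),
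$$\mathrm E\max_vy_v^\top Z'\ge c_1(\log r)^{1/2}\tag{S4.1}$$
for an absolute $c_1>0$.

Put $R=\delta\Lambda^{1/2}/(2r)$. By Markov's inequality, $\|RAZ'\|_2^2\le\Lambda/2$ with probability at least $1/2$. For fixed $u$ with $\|u\|_2^2\le\Lambda/2$, the Cauchy–Schwarz inequality gives
$$\Pr(Z+u\notin\mathcal U)\le\varepsilon^{1/2}e^{\|u\|_2^2/2}\le\varepsilon^{1/4}\le1/2.$$
So the field
$$f_{Z+RAZ'}(v)=m_v^\top Z+Ry_v^\top Z'+b_v$$
is $k$-modal with probability at least $1/4$. Its coefficient vectors have norm at most $D+R$. Theorem 2, Jensen's inequality in $Z$, and (S4.1) yield
$$c_1R(\log r)^{1/2}\le C_*\big[b+(D+R)\{\log(4hk)\}^{1/2}\big].$$

Choose the absolute constant $\gamma$ so that $c_1(\log r)^{1/2}\ge2C_*\{\log(4hk)\}^{1/2}$. Then $R\le b+D$, that is, $\Lambda\le4(b+D)^2r^2/\delta^2$. This proves (ii) for $\varepsilon>0$. A model with $\varepsilon=0$ belongs to the class for every positive $\varepsilon$, which gives the remaining case. □

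## S5 Proof of Theorem 4

Put $\rho=2\delta$. Give $N$ classes of $W$ the means $\rho e_1,\dots,\rho e_N$, and give the other classes of $W$ mean zero.

An affine subspace of dimension $r$ lies in a linear subspace of dimension at most $r+1$. The squared distances of the $N$ means from it therefore sum to at least $\rho^2(N-r-1)$. If each distance is at most $\delta$, then $r\ge3N/4-1$.

For (i), use (M1) with $|W|=\ell$, and take the largest $N\le\ell$ allowed by Lemma 3(a). For (ii), use (M2) with $K$ large, and take the largest $N$ allowed by Lemma 3(b). In (ii), the numerical constants are absorbed by decreasing $c$ and $\delta_0$. □

## S6 Proof of Theorem 5

**Part I: The upper bounds**

Let $B_r$ be the rank-$r$ truncated singular value decomposition of $B$. Its nonzero rows are among those of $B$, and $\|B_r\|_F^2\le\|B\|_F^2\le MQ$. Let $\widehat B$ minimize $\widehat L(A)$ over the matrices with rank at most $r$, at most $s$ nonzero rows and $\|A\|_F^2\le MQ$. We first show that
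$$\mathrm E\|\widehat B-B\|_F^2\le C\big(\psi+rs/n+\|B-B_r\|_F^2\big).\tag{S6.1}$$
The argument is the usual one for reduced-rank estimators (Negahban and Wainwright 2011, Bunea, She and Wegkamp 2012).

Let $g=(\pi_v^{1/2})_v$, $\widehat g=\{(n_v/n)^{1/2}\}_v$ and $\Pi=I_K-\widehat g\widehat g^\top$. Let $M_0$ have columns $\mu_v-\mu$. Since $Ug=0$, we have $\widehat U-U=E_1+E_2$, where
$$E_1=n^{-1/2}\Sigma^{1/2}\Xi J\Pi,\qquad E_2=M_0\operatorname{diag}(\widehat g-g)\Pi-U(\widehat g-g)\widehat g^\top.$$
Here $\Xi$ is a $p\times K$ standard Gaussian matrix independent of the labels, and $J$ is the diagonal indicator of the nonempty classes. We have $\mathrm E\|\widehat g-g\|_2^2\le\sum_v\operatorname{var}(n_v/n)/\pi_v\le K/n$. Hence $\mathrm E\|E_2\|_F^2\le C\psi$.

Let $\eta=\max_{|S|\le2s}\|(\widehat\Sigma-\Sigma)_{SS}\|_{\rm op}$. Given the labels, $n\widehat\Sigma$ is Wishart with between $n-K$ and $n$ degrees of freedom. Lemma 1(f) and a union bound give $\mathrm E\eta^2\le C\psi$. The loss is at most $4MQ$, so by Markov's inequality the event $\eta>1/(2M)$ contributes at most $C\psi$ to the risk.

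On the complement, put $\Delta=\widehat B-B_r$. The inequality $\widehat L(\widehat B)\le\widehat L(B_r)$ implies
$$\frac{\|\Delta\|_F^2}{4M}\le\langle E_1,\Delta\rangle+\big\{\|E_2\|_F+M\|B-B_r\|_F+(MQ)^{1/2}\eta\big\}\|\Delta\|_F.\tag{S6.2}$$

Condition on the labels and fix a set of at most $2s$ rows. Consider the supremum of $\langle E_1,A\rangle$ over the matrices $A$ supported on these rows, with rank at most $2r$ and $\|A\|_F\le1$. By Lemma 1(f) and $K\le s$, its mean is at most $C(rs/n)^{1/2}$. It is also $(M/n)^{1/2}$-Lipschitz in $\Xi$. By Lemma 1(c) and a union bound, its maximum over all such sets of rows has second moment at most $C(rs/n+\psi)$. Together with (S6.2), this proves (S6.1).

For the convex estimator with $s=p$, the right side of (S6.2) gains the term $\lambda_2(\|B_r\|_\star-\|B_r+\Delta\|_\star)$. Write $\Delta=\Delta_1+\Delta_2$, where $\Delta_2$ is the projection of $\Delta$ off both the row and column spaces of $B_r$. Then $\operatorname{rank}(\Delta_1)\le2r$ and $\|B_r+\Delta_2\|_\star=\|B_r\|_\star+\|\Delta_2\|_\star$. Hence the new term plus $\langle E_1,\Delta\rangle$ is at most
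$$\big\{2\lambda_2(2r)^{1/2}+K^{1/2}(\|E_1\|_{\rm op}-\lambda_2)_+\big\}\|\Delta\|_F.$$
Parts (c) and (f) of Lemma 1 give $\mathrm E(\|E_1\|_{\rm op}-\lambda_2)_+^2\le2M/n$. So the convex estimator satisfies (S6.1) for all $r$ at once.

If $d_\delta\le r$, project $\Sigma^{-1/2}U$ onto the direction space of the approximating affine subspace. This shows that $\|B-B_r\|_F^2\le M\delta^2$. We now choose $r$ in (S6.1).

- The choices $r=0$ and $r=K$ give the terms $1$ and $Ks/n$.
- If $\varepsilon=0$, Theorem 1 permits $r=h-1$ and $\delta=0$.
- If $\varepsilon>0$, Theorem 3(i) permits $r=\lfloor(n/s)^{1/2}\rfloor$ and $\delta^2=C\log h/\log(n/s)$. For this choice, $rs/n\le C/\log(n/s)$.

This proves (i).

**Part II: A reduction for the lower bounds**

Suppose that $V_0,\dots,V_N$ are disjoint sets of classes with
$$\pi(V_0)\ge\kappa,\qquad\kappa/N\le\pi(V_j)\le1/(\kappa N)\quad(j\ge1),\tag{S6.3}$$
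for a constant $\kappa>0$. Consider models with $\Sigma=I$, mean zero on $V_0$, mean $\xi_j$ on $V_j$, and all other parameters fixed.

Given an estimator with columns $\widehat B_v$, let $\widehat\xi_j$ be the $\pi$-weighted average of $\pi_v^{-1/2}\widehat B_v$ over $V_j$, minus the same average over $V_0$. Jensen's inequality gives
$$\sum_{j=1}^N\pi(V_j)\|\widehat\xi_j-\xi_j\|_2^2\le(2+2/\kappa)\|\widehat B-B\|_F^2.$$

Suppose that the model class contains all choices of the $\xi_j$ that have norm at most $\rho$ and are supported on the first $s$ coordinates. Take $\xi_j\in\tau s^{-1/2}\{-1,1\}^s$, with $\tau^2=\min\{\rho^2,\kappa Ns/(4n)\}$. Changing one sign gives Kullback–Leibler divergence $2n\pi(V_j)\tau^2/s\le1/2$ between the laws of the sample. Assouad's lemma (Tsybakov 2009, Theorem 2.12) yields
$$\mathcal R\ge c\min\{\rho^2,Ns/n\}.\tag{S6.4}$$

Suppose instead that $N=1$ and that the class contains all $s$-sparse $\xi_1$ of norm at most $\rho$. The sample can then be simulated from $n$ observations of $N(\xi_1,I)$. The standard Fano bound for a sparse normal mean (see Raskutti, Wainwright and Yu 2011) gives
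$$\mathcal R\ge c\min\{\rho^2,\psi\}.\tag{S6.5}$$

**Part III: The lower bounds**

*Exact unimodality.* Attach $K-h$ leaves as evenly as possible to an $h$-clique. This graph has Hadwiger number $h$. Use (M3), with each part consisting of a clique vertex and its leaves.

Let $V_1,\dots,V_N$ be $N=\lfloor h/2\rfloor$ of the parts, and let $V_0$ be the union of the others. Then (S6.3) holds with $\kappa=1/6$, and we may take $\rho=Q^{1/2}/2$. Inequality (S6.4) gives the lower bound $c\min\{1,hs/n\}$. After merging $V_1,\dots,V_N$, inequality (S6.5) gives $c\psi$. So the first bound in (i) is sharp. If $h>K/2$, the same graph shows that the second bound is sharp, because $\mathcal R(G,\varepsilon)\ge\mathcal R(G,0)$.

*Positive failure probability.* For the remaining case $h\le K/2$ of (ii), use $G_{h,K}$. For (iii), let $W$ be the leaf set of a spanning tree with $\ell$ leaves. In both cases $|W|\ge\max\{2,K/4\}$. Put
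$$N=\min\{\lfloor|W|/2\rfloor,\lfloor n/s\rfloor\}.$$
Take disjoint sets $V_1,\dots,V_N\subset W$ of size $\lfloor|W|/(2N)\rfloor$, and let $V_0$ be the rest of $W$. Then (S6.3) holds with $\kappa=1/(16T)$, and $Ns/n\ge c\min\{1,Ks/n\}$.

For (ii), Lemma 3(b) permits $\rho^2=\min\{\rho_0^2,c\log h/\log(n/s)\}$. The means outside $W$ are supported on the first $s$ coordinates, since $h\le s$. So (S6.4) gives the minimum in the second bound of (i).

For (iii) with $\varepsilon\ge(s/n)^\beta$, Lemma 3(a) permits $\rho^2=\min[\rho_0^2,c/\{\beta\log(n/s)\}]$. Then (S6.4) gives the second term of (iii). A fixed $\varepsilon$ is covered by $\beta=\max\{1,\log(1/\varepsilon)\}$, because $s/n\le1/4$.

Finally, for fixed $\varepsilon$, apply (M1) on either graph with $N=1$ and a small constant $\rho$. Lemma 3(a) and (S6.5) give the term $c\psi$. The larger of two lower bounds is at least half their sum, which completes the proofs of (ii) and (iii). □

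## References

Banchoff, T. F. (1965), 'Tightly embedded 2-dimensional polyhedral manifolds', *American Journal of Mathematics* **87**, 462–472.

Bing, X., Li, B. and Wegkamp, M. (2024), 'A new regression lens on multi-class classification', arXiv:2402.14260.

Biswal, P., Lee, J. R. and Rao, S. (2010), 'Eigenvalue bounds, spectral partitioning, and metrical deformations via flows', *Journal of the ACM* **57**(3).

Bunea, F., She, Y. and Wegkamp, M. H. (2012), 'Joint variable and rank selection for parsimonious estimation of high-dimensional matrices', *Annals of Statistics* **40**, 2359–2388.

Chatterjee, S. (2014), *Superconcentration and Related Topics*, Springer.

Ding, J., Eldan, R. and Zhai, A. (2015), 'On multiple peaks and moderate deviations for the supremum of a Gaussian field', *Annals of Probability* **43**, 3468–3493.

Grünbaum, B. (1965), 'On the facial structure of convex polytopes', *Bulletin of the American Mathematical Society* **71**, 559–560.

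John, F. (1948), Extremum problems with inequalities as subsidiary conditions, *in* 'Studies and Essays Presented to R. Courant', Interscience, pp. 187–204.

Kühnel, W. (1995), *Tight Polyhedral Submanifolds and Tight Triangulations*, Springer.

Ledoux, M. and Talagrand, M. (1991), *Probability in Banach Spaces*, Springer.

Levy, T. and Abramovich, F. (2023), 'Generalization error bounds for multiclass sparse linear classifiers', *Journal of Machine Learning Research* **24**.

Negahban, S. and Wainwright, M. J. (2011), 'Estimation of (near) low-rank matrices with noise and high-dimensional scaling', *Annals of Statistics* **39**, 1069–1097.

Raskutti, G., Wainwright, M. J. and Yu, B. (2011), 'Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls', *IEEE Transactions on Information Theory* **57**, 6976–6994.

Szegedy, B. (2014), 'An information theoretic approach to Sidorenko's conjecture', arXiv:1406.6738.

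Thomason, A. (1984), 'An extremal function for contractions of graphs', *Mathematical Proceedings of the Cambridge Philosophical Society* **95**, 261–265.

Tsybakov, A. B. (2009), *Introduction to Nonparametric Estimation*, Springer.

van der Holst, H., Laurent, M. and Schrijver, A. (1995), 'On a minor-monotone graph invariant', *Journal of Combinatorial Theory, Series B* **65**, 291–304.

Vershynin, R. (2018), *High-Dimensional Probability*, Cambridge University Press.

Yamasaki, R. (2025), 'Approximately unimodal likelihood models for ordinal regression', arXiv:2510.00122.

Zeng, J., Zhang, X. and Mai, Q. (2023), 'An efficient convex formulation for reduced-rank linear discriminant analysis in high dimensions', *Statistica Sinica* **33**, 1249–1270, with Supplementary Materials.
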